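# High-Dimensional Inference for Cluster-Based Graphical Models When Clustering Is Impossible

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cluster-based graphical model, each of $d$ observed variables is a noisy copy of one of $K$ latent Gaussian variables, and the target is the conditional independence graph of the latent vector. Existing inference first recovers the clusters exactly. We study noise variances $\sigma^2$ at least as large as the sample size $n$. If $K$ or $\sigma^2/n$ diverges, no clustering method is then asymptotically more accurate than random guessing. We show that the latent partial correlations can nevertheless be estimated with the same normal limit as if the latent vector were observed. This is possible if and only if $d\gg nK^2(\sigma^2/n)^r$. Here $r=3$ for $K$ below $n^2$, and $r$ increases by one each time $K$ passes $n^2,n^3,\dots$. The threshold has no logarithmic gap, and it covers every polynomial growth rate of $K$ apart from these transition points. The estimator replaces cluster averages by weighted averages whose weights are individually almost uninformative. The lower bound rotates three latent variables and conceals the rotation by small movements of the others.

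## 1 Introduction

A graph with very many nodes is difficult to estimate and to interpret. A common remedy is to group the variables and study a graph on the groups. In brain imaging, for example, a short time series is recorded at a very large number of noisy voxels, while the scientific questions concern far fewer functional units.

Eisenach, Bunea, Ning and Dinicu (2020) gave this practice a statistical foundation. In their model one observes
$$X_{ij}=Z_{i,g(j)}+E_{ij},\qquad i\le n,\quad j\le d. \tag{1}$$
The vectors $Z_i\sim\mathcal N(0,C)$ in $\mathbb R^K$ and the errors $E_{ij}\sim\mathcal N(0,\gamma_j)$ are all independent, and $\gamma_j\le\sigma^2$. The clusters $G_k=g^{-1}(k)$ are unknown. The *latent graph* is the support of $\Theta=C^{-1}$, and its edge strengths are the partial correlations
$$R_{tk}=-\Theta_{tk}/\sqrt{\Theta_{tt}\Theta_{kk}},\qquad t\ne k.$$

Those authors ask how the unknown partition affects subsequent inference. They prove that it has no first-order effect when the partition can be recovered without a single error. For bounded $C$, such recovery requires $\sigma^2\lesssim n/\log d$ (Bunea et al., 2020). In a related panel model, Dzemski and Okui (2021) allow a vanishing fraction of misclassified units, with average noise variance $o(n)$. In both theories almost every variable must be informative enough to be classified, and collecting more variables cannot make up for their noise.

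This leaves open whether the graph can be inferred when the clusters cannot be found, and what ignorance of the partition then costs. We answer both questions for $\sigma^2\ge n$.

### 1.1 Contributions

**1. The threshold for oracle inference.** Inference as accurate as if $Z$ were observed is possible exactly under the conditions below (Corollary 6). The ranges of $K$ are understood up to factors $n^\varepsilon$.

| Number of clusters | Necessary and sufficient condition |
|---|---|
| $3\le K\ll n^2$ | $d\gg K^2\sigma^6/n^2$ |
| $n^2\ll K\ll n^3$ | $d\gg K^2\sigma^8/n^3$ |
| $n^{r-2}\ll K\ll n^{r-1}$ | $d\gg K^2\sigma^{2r}/n^{r-1}$ |

With a known partition, $d\gg K\sigma^2$ suffices. The requirement for an unknown partition is larger by the factor $K(\sigma^2/n)^{r-1}$. For example, if $K$ is fixed and $\sigma^2=n\log n$, no clustering beats chance, yet $d\gg n\log^3n$ variables give oracle confidence intervals.

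**2. An estimator that never assigns a variable to a cluster.** It has the same influence function as the estimator based on $Z$ itself (Theorem 4). Cluster sizes and noise variances may be unequal and unknown. The sparsity condition is the usual one for observed data (Ren et al., 2015). The general construction uses exhaustive search, and for $K\le n^{1/7}$ a polynomial-time version attains the same threshold (Theorem 7).

**3. An information bound for the unknown partition.** At the threshold the asymptotic variance is strictly larger than the oracle variance. Below it, $\sqrt n$-consistency fails, even if the graph has at most three edges (Theorem 5).

Given $Z$, the columns of $X$ form a Gaussian mixture in $\mathbb R^n$, and we draw on that literature. Identification from third moments is developed by Hsu and Kakade (2013) and Anandkumar et al. (2014). For parameters of fixed dimension, the first identifying moment is known to govern the sample complexity at high noise (Bandeira et al., 2023; Balanov et al., 2026). Doss et al. (2023) obtain minimax rates for a bounded number of components. For many random centers, Romanov et al. (2022) locate the noise level at which missing labels become costly. Carpentier and Verzelen (2026) find a computational staircase for clustering, with steps at half-integer powers of the dimension. These works do not treat efficient inference on the dependence among the centers. That task requires the bias to be removed to order $o(n^{-1/2})$, although the centers are correlated and may far outnumber the dimension.

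Section 2 quantifies the failure of clustering. Section 3 constructs the estimator, and Section 4 states the results. Proofs are in the appendices.

## 2 Background

### 2.1 Notation

Put $m=d/K$. For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|_{\max}$ is the largest absolute entry, $\|\cdot\|_\infty$ is the largest absolute row sum, and $\operatorname{sym}B=(B+B^T)/2$. Limits are taken as $n\to\infty$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the numbers $M,r,\varepsilon$ of Section 4.1.

"With high probability" means with probability tending to one. A family of random variables is $\tilde O(a)$ if, with high probability, all its members are at most $a(\log n)^{O(1)}$ in absolute value.

For $x,v_1,\dots,v_p\in\mathbb R^N$, define
$$[x;v_1,\dots,v_p]=\sum_{i_1,\dots,i_p\text{ distinct}}\ \prod_{a=1}^p x_{i_a}v_{a,i_a}.$$
This is $\prod_a\langle x,v_a\rangle$ with repeated indices removed, so independent centered noise in $x$ does not bias it. In a list of arguments, $v^p$ means $v$ repeated $p$ times.

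### 2.2 Limits of Variable Clustering

**Proposition 1.** *Let the labels $g(j)$ be independent and uniform, let $\gamma_j=\sigma^2$ and $\max_kC_{kk}\le M$, and suppose $\log K=o(m\wedge n)$. Every estimator $\hat g$ satisfies*
$$\mathbb E\max_{\pi}\frac1d\sum_{j}\mathbf 1\{\hat g(j)=\pi(g(j))\}\le\frac1K\exp\Big(2\sqrt{Mn\log K/\sigma^2}\Big)+o(1),$$
*where $\pi$ ranges over permutations of the labels.*

For $\sigma^2\ge n$, the right side is $1/K+o(1)$ as soon as $K\to\infty$ or $\sigma^2/n\to\infty$. This holds however large $d$ is.

## 3 Estimation of the Latent Graph

### 3.1 Weighted Averages in Place of Cluster Averages

Weights $W_{jk}$ computed from some rows of $X$ define *scores* on the other rows:
$$Y_k=\sum_jW_{jk}X_j=\sum_lB_{lk}Z_l+\sum_jW_{jk}E_j,\qquad B_{lk}=\sum_{j\in G_l}W_{jk}. \tag{2}$$
Variances and covariances of scores are always taken with the weights held fixed. For inference, the matrix $B$ should be nearly diagonal and $\sigma^2\sum_jW_{jk}^2$ should be small. Neither property requires a single weight to reveal a label.

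Our weights are $(r-1)$th powers of sample covariances. Taking the power suppresses contamination from the wrong clusters, as in the tensor power method, and it determines the noise level of the scores. Define
$$\kappa=\frac{nK^2}{d}\Big(\frac{\sigma^2}{n}\Big)^r,\qquad N=\Big\lceil n\max\Big(\kappa^{1/(2r)},\frac1{\log n}\Big)\Big\rceil,\qquad \tau^2=\frac{\sigma^2}N,\qquad \omega=\kappa\Big(\frac nN\Big)^r.$$
If $\kappa\to0$, then $N=o(n)$ and $\omega\le\sqrt\kappa$.

Split the rows into four pilot blocks $I_1,\dots,I_4$ of size $N$ and a main block $I_0$. Assign each variable independently and uniformly to one of $J_1,J_2,J_3$. On the pilot block in use, $x_j\in\mathbb R^N$ denotes the $j$th column of $X$ divided by $\sqrt N$.

### 3.2 Pure Vectors

Let $S$ be a symmetric $r$-linear form and let $\mathcal V=-\mathcal V$ be compact. Call $v\in\mathcal V$ *$\nu$-pure* if
$$|S(v^r)-1|+\sup_{y,z\in\mathcal V}\big|S(v,y^{r-2},z)-S(v^{r-1},y)^{r-2}S(v^{r-1},z)\big|\le\nu.$$
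Thus the slice of $S$ along a pure vector is nearly of rank one. Two pure vectors $v,v'$ are *linked* if $|S(v^{r-1},v')|>1/2$. The connected components of this relation are called *classes*.

### 3.3 The Estimator

Set $\nu_1=\omega^{1/4}+1/\log n$ and $\nu_2=n^{-0.27}$. Let $L_1,L_2,L_3$ be sufficiently large constants, chosen in this order.

**Step 1 (rows $I_1$).** Fix a $1/(2r)$-net $\mathcal M$ of the unit sphere of $\mathbb R^N$, of size $e^{O(N)}$. On $\mathcal M^r$ compute
$$\hat T(v_1,\dots,v_r)=\frac1m\sum_{j\in J_1}\operatorname{clip}\,[x_j;v_1,\dots,v_r],$$
with clipping at $\pm\tau^r\sqrt{d/N}$. Let $S$ be a symmetric $r$-linear form minimizing $\max_{\mathcal M^r}|S-\hat T|$. This is a standard device from robust mean estimation (Lugosi and Mendelson, 2019). With $\mathcal V=\{\|v\|\le L_1\}$, choose a shortest vector $v_k$ in each class of $\nu_1$-pure vectors.

**Step 2 (rows $I_1$).** Define scores $Y_k$ by the weights $W_{jk}=[x_j;v_k^{r-1}]/m$, $j\in J_2$.

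**Step 3 (rows $I_2$).** For $\theta\in\mathbb R^K$ put $y(\theta)=(\theta^TY_i)_{i\in I_2}/\sqrt N$, and let
$$S_p(\theta_1,\dots,\theta_p)=\frac1m\sum_{j\in J_1}[x_j;y(\theta_1),\dots,y(\theta_p)].$$
With $S=S_r$ and $\mathcal V=\{\|\theta\|_1\le L_2\}$, choose a vector $\theta_k$ in each class of $\nu_2$-pure vectors. If $r$ is even, choose its sign so that $S_{r-1}(\theta_k^{r-1})\ge0$. Put $V_k=\theta_k^TY$.

**Step 4 (rows $I_3$ and $I_4$).** On $I_3$, let $v_k'=(V_{ik})_{i\in I_3}/\sqrt N$ and $W'_{jk}=[x_j;(v_k')^{r-1}]/m$ for $j\in J_1$. Define $W''$ in the same way from rows $I_4$ and variables $J_3$. Let $Y',Y''$ be the resulting scores.

**Step 5 (rows $I_0$).** Put $\hat C=\operatorname{sym}\big(|I_0|^{-1}\sum_{i\in I_0}Y_i'Y_i''^T\big)$ and $\lambda=L_3\sqrt{\log n/n}$. Compute
$$\hat\beta_k=\operatorname{argmin}\{\|\beta\|_1:\|\hat C\beta-e_k\|_\infty\le\lambda\},$$
$$\hat\Theta_{tk}=e_k^T\hat\beta_t+e_t^T\hat\beta_k-\hat\beta_t^T\hat C\hat\beta_k,\qquad \hat R_{tk}=-\hat\Theta_{tk}\big/\sqrt{\hat\Theta_{tt}\hat\Theta_{kk}}.$$

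If a step is undefined or does not produce $K$ classes, return zero. Step 5 is the CLIME estimator of Cai et al. (2011) followed by a one-step correction, as in Janková and van de Geer (2017) and Eisenach et al. (2020). Steps 1–4 take the place of clustering.

## 4 Main Theoretical Results

### 4.1 Assumptions

Fix $M>1$, $\varepsilon\in(0,1/2)$ and an integer $r\ge3$.

**Assumption 2.** The parameter $(C,g,\gamma)$ belongs to the class $\mathcal P$ defined by the following conditions:

- $\|C\|_\infty\le M$, $\|\Theta\|_\infty\le M$, and each row of $\Theta$ has at most $s$ nonzero entries;
- $m/M\le|G_k|\le Mm$ for all $k$, and $\gamma_j\le\sigma^2$ for all $j$.

**Assumption 3.** We have $n\le\sigma^2\le n^{1/\varepsilon}$, $m/\log n\to\infty$, $s\ge3$ and $s\log n=o(\sqrt n)$. Moreover,
$$3\le K\le n^{2-\varepsilon}\ \text{ if }r=3,\qquad n^{r-2+\varepsilon}\le K\le n^{r-1-\varepsilon}\ \text{ if }r\ge4.$$

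The estimator uses $K$ and the bounds $M$ and $\sigma^2$. The row-sum bounds are stronger than the eigenvalue condition of Eisenach et al. (2020).

The latent nodes are identified only up to relabeling. Call a symmetric matrix estimator *oracle-efficient* if, along every sequence in $\mathcal P$ and after a possibly random relabeling, $\max_{t\ne k}|\hat R_{tk}-R_{tk}|\to0$ in probability and
$$\frac{\sqrt n\,(\hat R_{tk}-R_{tk})}{1-R_{tk}^2}\rightsquigarrow\mathcal N(0,1) \tag{3}$$
for every sequence of pairs $t\ne k$. This is the classical limit when $Z$ is observed. Its influence function is
$$\psi_{tk}(Z)=\zeta_t\zeta_k+\tfrac12R_{tk}(\zeta_t^2+\zeta_k^2),\qquad \zeta_k=(\Theta Z)_k/\sqrt{\Theta_{kk}},$$
which has mean zero and variance $(1-R_{tk}^2)^2$.

### 4.2 Asymptotic Normality

**Theorem 4.** *Suppose Assumptions 2 and 3 hold and $\kappa\to0$. After a relabeling that does not depend on the rows $I_0$:*

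*(a) $\min_k\operatorname{Corr}(Y_k',Z_k)\to1$ in probability;*

*(b) $\max_{t\ne k}|\hat R_{tk}-R_{tk}|\lesssim\sqrt{\log n/n}$ with high probability;*

*(c) for every sequence of pairs $t\neq k$,*
$$\sqrt n\,(\hat R_{tk}-R_{tk})=n^{-1/2}\sum_{i=1}^n\psi_{tk}(Z_i)+o_P(1).$$

Part (a) gives each estimated node a concrete meaning. By (b), thresholding recovers the graph when its nonzero partial correlations exceed a large multiple of $\sqrt{\log n/n}$. By (c), the interval $\hat R_{tk}\pm z_{1-\alpha/2}(1-\hat R_{tk}^2)/\sqrt n$ has asymptotic coverage $1-\alpha$, uniformly over $\mathcal P$.

### 4.3 Necessity of the Threshold

The lower bound concerns $R_{\max}=\max_{t\ne k}|R_{tk}|$, which does not depend on the labeling. Let $\mathcal P_0\subset\mathcal P$ be the submodel in which $\gamma_j=\sigma^2$ for all $j$ and $C$ agrees with the identity outside its leading $3\times3$ block.

**Theorem 5.** *Under Assumption 3 there are $c>0$ and a matrix $C_0$ of this form, with a fixed leading block and a unique largest $|R_{tk}|$, $t<k$, for which the following hold.*

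*(a) Suppose $\kappa\ge\kappa_0>0$. If a statistic $T$ satisfies $\sqrt n(T-R_{\max})\rightsquigarrow\mathcal N(0,V)$ along every sequence in $\mathcal P_0$ with $\sqrt n\,\|C-C_0\|_{\max}$ bounded, then*
$$V\ge\big(1-R_{\max}(C_0)^2\big)^2+c\kappa_0.$$

*(b) For large $n$,*
$$\inf_T\sup_{\mathcal P_0}\mathbb P\Big(|T-R_{\max}|\ge c\sqrt{(\kappa\wedge n^\varepsilon)/n}\Big)\ge\frac14.$$

**Corollary 6.** *Under Assumption 3, an oracle-efficient estimator over $\mathcal P$ exists if and only if*
$$\frac{nK^2}{d}\Big(\frac{\sigma^2}n\Big)^r\to0.$$

*Proof.* Sufficiency is Theorem 4. If $\hat R$ is oracle-efficient, then near $C_0$ the maximum in $T=\max_{t\ne k}|\hat R_{tk}|$ is attained at the correct pair with high probability. Hence $T$ has the oracle variance. This contradicts Theorem 5(a) on any subsequence along which $\kappa$ is bounded away from zero. ∎

The exponent has a simple interpretation. The $r$th moment tensor of the columns has about $n^r$ entries, while $Z$ has $nK$. So $r$ is the first order with more equations than unknowns, except that second moments never suffice because they are invariant under rotations.

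### 4.4 Computation and Scope

**Theorem 7.** *If $r=3$ and $K\le n^{1/7}$, Steps 1–3 can be replaced by a randomized procedure for which Theorem 4 still holds and the whole estimator runs in time polynomial in $n$ and $d$.*

If the partition is known, one can take $Y'$ and $Y''$ to be cluster averages within $J_1$ and $J_3$. The proof of Theorem 4 then applies whenever $\sigma^2/m\to0$, which gives the comparison in Section 1.1.

Since $\sigma^2$ is only an upper bound, Theorem 4 also covers noise variances below $n$ when $d\gg nK^2$. We do not claim that this condition is necessary there. The transition windows $K=n^{q+o(1)}$, $q=2,3,\dots$, and polynomial-time attainability for larger $K$ are not settled here.

## Appendix A. Estimation of the Latent Graph

We use Gaussian hypercontractivity (Janson, 1997, Chapter 5): a polynomial $F$ of degree $q$ in jointly Gaussian variables satisfies $\|F\|_{L^p}\le(p-1)^{q/2}\|F\|_{L^2}$ for $p\ge2$. Hence polynomially many polynomials of bounded degree are simultaneously $\tilde O$ of their $L^2$ norms, and
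$$\mathbb E\max_{a\le L}|F_a|\lesssim(\log 2L)^{O(1)}\max_a\|F_a\|_{L^2}. \tag{4}$$
The other concentration inequalities used below are standard (Vershynin, 2018).

In this appendix $\kappa\to0$, so for large $n$
$$\tau\ge1,\qquad \frac{K\tau^{2r}}m=\frac\omega n,\qquad \frac{\sigma^2d\,\tau^{2r-2}}{m^2}\le\omega,\qquad m\ge nK. \tag{5}$$
Let $w_l^{(a)}=|G_l\cap J_a|/m$ and $w_l=w_l^{(1)}$. By Hoeffding's inequality,
$$w_l^{(a)}=|G_l|/(3m)+\tilde O(n^{-1/2})\asymp1. \tag{6}$$
We condition on such a split. Each step is analyzed conditionally on the earlier row blocks, on the event that the earlier conclusions hold. On the block in use, $u_l$ is the $l$th column of $Z$ divided by $\sqrt N$. With high probability $\max_l\|u_l\|\lesssim1$. Put $D_w=\operatorname{diag}(w_l^{1/r})$.

### A.1 Main Proofs

The next three propositions describe the output of Steps 2, 3 and 4.

**Proposition 8.** *With high probability Step 1 gives $K$ classes and $\max_k\operatorname{Var}Y_k\lesssim1$. After relabeling and changing signs of the $Y_k$, the matrix in (2) is $B=\Lambda_0+B_1+B_2$. Here $\Lambda_0$ is diagonal with entries $\asymp1$, the columns of $B_1$ have $\ell_1$ norm $O(\nu_1)$, and $\|B_2\|_{\max}=\tilde O(n^{-1/2})$.*

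**Proposition 9.** *With high probability Step 3 gives $K$ classes. After relabeling, $\mu_{lk}=\operatorname{Cov}(Z_l,V_k)$ satisfies, for all $k$,*
$$\operatorname{Var}V_k\lesssim1,\qquad \mu_{kk}\asymp1,\qquad \max_{l\ne k}|\mu_{lk}|\lesssim\nu_2. \tag{7}$$

**Proposition 10.** *Let $V_1,\dots,V_K$ be scores in the variables $J_2$, built from rows $I_1\cup I_2$, that satisfy (7). There is a diagonal matrix $\Lambda$, independent of the rows $I_0$ and with entries $\asymp1$ with high probability, such that*
$$\max_k\big\{\operatorname{Var}(Y_k'-\Lambda_{kk}Z_k)+\operatorname{Var}(Y_k''-\Lambda_{kk}Z_k)\big\}=o_P(1), \tag{8}$$
$$\|\operatorname{sym}\operatorname{Cov}(Y',Y'')-\Lambda C\Lambda\|_{\max}=o_P(n^{-1/2}). \tag{9}$$

#### Proof of Theorem 4

Part (a) follows from (8). Condition on the pilot rows, and put $\tilde Z=\Lambda Z$, $\tilde C=\Lambda C\Lambda$, $\tilde\Theta=\tilde C^{-1}$ and $\beta_k=\tilde\Theta e_k$. This rescaling preserves the graph, the partial correlations and $\psi_{tk}$. Also $\|\beta_k\|_1\lesssim1$.

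Bernstein's inequality and (9) give $\|\hat C-\tilde C\|_{\max}\lesssim\sqrt{\log n/n}$ with high probability. For large $L_3$, each $\beta_k$ is therefore feasible in Step 5, and $\|\hat\beta_k\|_1\le\|\beta_k\|_1$. With $h_k=\hat\beta_k-\beta_k$, it follows that
$$\|h_k\|_\infty\le\|\tilde\Theta\|_\infty\|\tilde C\hat\beta_k-e_k\|_\infty\lesssim\lambda,\qquad \|h_k\|_1\le2s\|h_k\|_\infty\lesssim s\lambda.$$
Expanding the definition of $\hat\Theta$ gives
$$\hat\Theta_{tk}-\tilde\Theta_{tk}=-\beta_t^T(\hat C-\tilde C)\beta_k-h_t^T(\hat C\beta_k-e_k)-h_k^T(\hat C\hat\beta_t-e_t).$$
The first term is $O(\lambda)$, and the other two are $O(s\lambda^2)=o(n^{-1/2})$. This proves (b).

Let $\bar C=|I_0|^{-1}\sum_{i\in I_0}\tilde Z_i\tilde Z_i^T$. The variable $\beta_t^T(\hat C-\bar C)\beta_k$ is an average of conditionally independent terms. Its conditional mean is $o_P(n^{-1/2})$ by (9), and its conditional variance is $o_P(1/n)$ by (8). Thus
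$$\hat\Theta_{tk}-\tilde\Theta_{tk}=-\beta_t^T(\bar C-\tilde C)\beta_k+o_P(n^{-1/2}),$$
including when $t=k$. The delta method gives (c) with the sum restricted to $I_0$. The remaining $4N=o(n)$ terms contribute $o_P(1)$. ∎

#### Proof of Proposition 8

Let $A$ be the $K\times N$ matrix with rows $A_l=w_l^{1/r}u_l$. Its columns are independent $\mathcal N(0,C_w/N)$ vectors, where $C_w=D_wCD_w$. Define
$$T(v_1,\dots,v_r)=\sum_l[A_l;v_1,\dots,v_r].$$

*Estimating $T$.* Condition on $Z$ and fix a point of $\mathcal M^r$. By Lemma 11(a), the unclipped sum in Step 1 has mean $T$, and its independent terms have second moments $O(\tau^{2r})$. Clipping changes the sum of their means by $O(\tau^r\sqrt{dN})$. By Bernstein's inequality, the clipped sum deviates from its mean by $O(\tau^r\sqrt{dN})$ except with probability $2e^{-c_1N}$, where $c_1$ is any prescribed constant.

A union bound and (5) give $\max_{\mathcal M^r}|\hat T-T|\lesssim\sqrt\omega$. The same bound follows for $S-T$. The supremum of an $r$-linear form over unit vectors is at most twice its maximum over $\mathcal M^r$, so $|S-T|\lesssim\sqrt\omega$ on $\mathcal V^r$.

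*Locating $v_k$.* Put $v_k^*=A^TC_w^{-1}e_k$ and $\eta=\log n/\sqrt N$. Lemma 13(a) gives $\|Av_k^*-e_k\|_\infty\lesssim\eta$ and $\|v_k^*\|\le L_1$. By Lemma 13(c), Lemma 12 applies with $\delta=\sqrt\omega+n^{-\varepsilon/3}=o(\nu_1)$. Hence there are $K$ classes, and after relabeling and sign changes, $\|Av_k-e_k\|_\infty\lesssim\nu_1$. A sign change of $v_k$ at most changes the sign of $Y_k$.

Since $v_k^*$ lies in the $k$th class and $v_k$ is shortest in it,
$$\|v_k-v_k^*\|^2\le-2\langle v_k-v_k^*,v_k^*\rangle=-2e_k^TC_w^{-1}A(v_k-v_k^*)\lesssim\nu_1. \tag{10}$$

*The matrix $B$.* The noise in $J_2$ is independent of $Z$ and of the $v_k$. By Lemma 11(a) and (5),
$$B_{lk}=(\Lambda_0)_{ll}\,[A_l;v_k^{r-1}]+\tilde O\big((nK)^{-1/2}\big),\qquad (\Lambda_0)_{ll}=w_l^{(2)}w_l^{-(r-1)/r}.$$
Let $f=A(v_k-v_k^*)$. By (12) below, the bracket is:

- $1+O(\nu_1)$ if $l=k$;
- $O(f_l^2)$ if $l\ne k$ and $|f_l|>\eta$;
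- $O(\eta^{r-1})$ otherwise.

By Lemma 13(b) and (10), the terms of the second kind have absolute sum $O(\nu_1)$. Put them and the $O(\nu_1)$ diagonal error into $B_1$. The remainder satisfies
$$\|B_2\|_{\max}=\tilde O\big(n^{-(r-1)/2}+(nK)^{-1/2}\big).$$
Since $K\le n^{r-1-\varepsilon}$, the columns of $B_2$ have Euclidean norm $o(1)$. The columns of $B$ are therefore bounded, and Lemma 11(c) gives $\operatorname{Var}Y_k\lesssim1$. ∎

#### Proof of Proposition 9

The $\ell_1$ ball is invariant under permutations and sign changes, so we may assume that $B$ has the form in Proposition 8. Let $P=\operatorname{Cov}(Z,Y)=CB$. Its columns have bounded Euclidean norm.

Apply Lemma 11(b) with $\alpha=(1,\dots,1)$ to every tuple of coordinates of $Y$. For $p\in\{r-1,r\}$, the variance is $O(1/N+K/N^p+\omega/n)$ and the bias is $O(1/N)$. By multilinearity, uniformly on $\mathcal V^p$,
$$S_p(\theta_1,\dots,\theta_p)=\sum_lw_l\prod_{a}(P\theta_a)_l+\tilde O\big(n^{-1/2}+\sqrt{K/n^p}\big). \tag{11}$$

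Now take $A=D_wP$, so that $\|A\theta\|\lesssim1$ on $\mathcal V$. By (11) and the Cauchy–Schwarz inequality, condition (ii) of Lemma 12 holds for $S_r$ with $\delta=\tilde O(n^{-1/2})$. For condition (i), put
$$\theta_k^*=w_k^{-1/r}(\Lambda_0+B_1)^{-1}\Theta e_k.$$
A Neumann series in the $\ell_1$ operator norm gives $\|\theta_k^*\|_1\le L_2$. Moreover, $A\theta_k^*-e_k=D_wCB_2\theta_k^*$ has entries $\tilde O(n^{-1/2})$.

Lemma 12 now gives $K$ classes and $\|A\theta_k\mp e_k\|_\infty\lesssim\nu_2$, with the upper sign when $r$ is odd. When $r$ is even we have $r-1\ge3$, so (11) gives
$$S_{r-1}(\theta_k^{r-1})=\sum_lw_l^{1/r}(A\theta_k)_l^{r-1}+o(1)=\pm w_k^{1/r}+o(1).$$
Step 3 therefore selects the upper sign. Finally, $\operatorname{Var}V_k\lesssim\|\theta_k\|_1^2\lesssim1$. ∎

#### Proof of Proposition 10

Let $B'=\Lambda'+D'$ and $B''=\Lambda''+D''$ be the matrices (2) of the two sets of weights, split into diagonal and off-diagonal parts. They are conditionally independent because they use different rows. Since $J_1$ and $J_3$ are disjoint, $\operatorname{Cov}(Y',Y'')=B'^TCB''$.

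*Diagonal parts.* By Lemma 11(b) and (6), both $\Lambda'_{kk}$ and $\Lambda''_{kk}$ equal $w_k\mu_{kk}^{r-1}+\tilde O(n^{-1/2})$. Put $\Lambda=(\Lambda'+\Lambda'')/2$. Then
$$\operatorname{sym}(\Lambda'C\Lambda'')-\Lambda C\Lambda=-\tfrac14(\Lambda'-\Lambda'')C(\Lambda'-\Lambda''),$$
whose entries are $\tilde O(1/n)$.

*Off-diagonal parts.* Lemma 11(b) with $\alpha=e_l$ gives
$$\mathbb E(D'_{lk})^2\lesssim\mu_{lk}^{2(r-1)}+N^{-(r-1)}+\frac{\omega}{nK},\qquad l\neq k.$$
By (4),
$$\mathbb E\|D'\|_{\max}\lesssim(\log K)^{O(1)}\Big(\nu_2^2+\frac1N+\sqrt{\frac{\omega}{nK}}\Big)=o(n^{-1/2}).$$
In the last term the factor $K^{-1/2}$ absorbs the logarithm. Summing over $l$ and using $\sum_l\mu_{lk}^2\lesssim1$ also gives $\max_k\|D'e_k\|=\tilde O(n^{-\varepsilon/2})$. The same bounds hold for $D''$.

These bounds and Lemma 11(c) prove (8). Since $\|C\|_\infty\le M$, they also show that $\Lambda'CD''$ and $D'^TC\Lambda''$ are $o_P(n^{-1/2})$ in maximum norm.

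*The cross term.* The $(t,k)$ entry of $D'^TCD''$ is $\langle\alpha,B''e_k\rangle$, where $\alpha$ is $CD'e_t$ with its $k$th entry set to zero. Condition on $B'$. By Lemma 11(b), this entry has mean $O(\|\alpha\|_\infty)=O(\|D'\|_{\max})$ and variance $O(\|\alpha\|^2/N)$. Hence
$$\|D'^TCD''\|_{\max}\le O(\|D'\|_{\max})+\tilde O(n^{-(1+\varepsilon)/2}),$$
which completes the proof of (9). ∎

### A.2 Key Lemmas

**Lemma 11 (Moments).** *Let $2\le p\le r$.*

*(a) Let $x=u+e$, where $e$ has independent centered coordinates with variances at most $\tau^2$. For fixed $u,v_1,\dots,v_p$,*
$$\mathbb E[x;v_1,\dots,v_p]=[u;v_1,\dots,v_p],\qquad \mathbb E[x;v_1,\dots,v_p]^2\lesssim(\tau^2+\|u\|^2)^p\prod_a\|v_a\|^2.$$

*(b) Let $V^1,\dots,V^p$ be fixed scores in the variables $J_2$ with bounded variances, and let $\mu^a=\operatorname{Cov}(Z,V^a)$. On a fresh pilot block put $v_a=(V^a_i)_i/\sqrt N$. For $h\in\{1,3\}$ define*
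$$b_l=\frac1m\sum_{j\in G_l\cap J_h}[x_j;v_1,\dots,v_p].$$
*Then $\|\mu^a\|\lesssim1$ and $\mathbb Eb_l=(1+O(1/N))\,w_l^{(h)}\prod_a\mu_l^a$. For every $\alpha\in\mathbb R^K$,*
$$\operatorname{Var}\langle\alpha,b\rangle\lesssim\sum_{\emptyset\ne U\subset\{1,\dots,p\}}N^{-|U|}\sum_l\alpha_l^2\prod_{a\notin U}(\mu_l^a)^2+\frac{\tau^{2p}\|\alpha\|^2}m.$$

*(c) With high probability, $\max_k\sigma^2\sum_jW_{jk}^2\lesssim\omega$. Under (7), the same holds for $W'$ and $W''$.*

*Proof.* (a) The bracket equals $\langle H,x^{\otimes p}\rangle$ for a symmetric tensor $H$ that vanishes when two indices coincide, with $\|H\|_F\le\prod_a\|v_a\|$. For $q\ge1$, the term $\langle H,u^{\otimes(p-q)}\otimes e^{\otimes q}\rangle$ is centered. Its second moment is at most $q!\,\tau^{2q}\|u\|^{2(p-q)}\|H\|_F^2$.

(b) Since $C\preceq MI$, we have $\|\mu^a\|\lesssim1$, and the centered vectors $\xi_i^a=V_i^aZ_i-\mu^a$ have covariance matrices of bounded operator norm. Condition on $Z$ and the $V^a$. By (a), the expected conditional variance is $O(\tau^{2p}\|\alpha\|^2/m)$, and the conditional mean is
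$$N^{-p}\sum_{i_1,\dots,i_p\text{ distinct}}\sum_l\alpha_lw_l^{(h)}\prod_a(\mu^a+\xi^a_{i_a})_l.$$
Expand according to the set $U$ of factors in which $\xi$ is chosen. The empty set gives the stated mean.

Every other $U$ gives $O(N^{-|U|})$ times a sum over distinct $(i_a)_{a\in U}$. Two summands are uncorrelated unless they use the same set of rows. Each summand is a multilinear form in independent centered vectors. Its second moment is thus at most a constant times the squared Frobenius norm of its coefficients, which is $O\big(\sum_l\alpha_l^2\prod_{a\notin U}(\mu_l^a)^2\big)$.

(c) Condition on $Z$ and the vectors $v_k$ or $v_k'$, whose norms are bounded with high probability. The weights are then independent over $j$. By (a), (5) and hypercontractivity, $\sigma^2\sum_jW_{jk}^2$ has mean $O(\omega)$ and standard deviation $O(\omega/\sqrt d)$. Since $d\ge n$, hypercontractivity gives the claim for all $k$ at once. ∎

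**Lemma 12 (Pure vectors).** *Let $A$ be a linear map into $\mathbb R^K$ with $\|Av\|_\infty\lesssim1$ on $\mathcal V$. Suppose that $\nu\to0$, $\delta=o(\nu)$, and:*

*(i) for each $k$, some $v_k^*\in\mathcal V$ has $\|Av_k^*-e_k\|_\infty\lesssim\delta$;*

*(ii) for all $v_1,\dots,v_r\in\mathcal V$ and $\alpha\in\{0,e_1,\dots,e_K\}$,*
$$\Big|S(v_1,\dots,v_r)-\sum_l\alpha_l\prod_{a\ge2}(Av_a)_l\Big|\lesssim\|Av_1-\alpha\|_\infty+\delta.$$

*Then, for large $n$, there are exactly $K$ classes of $\nu$-pure vectors. The $k$th class contains $v_k^*$, and its members satisfy $\|Av\mp e_k\|_\infty\lesssim\nu$. The lower sign occurs only for even $r$.*

*Proof.* By (i) and (ii), placing $v_k^*$ in one argument of $S$ gives the product of the $k$th coordinates of the images of the other arguments, up to $O(\delta)$. Hence $v_k^*$ is pure.

Let $v$ be pure and put $b=Av$. Taking $y=v_l^*$ and $z=v_h^*$ in the definition gives
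$$b_l\mathbf 1\{l=h\}-b_l^{(r-1)(r-2)}b_h^{r-1}=O(\nu).$$
The real roots of $x-x^{(r-1)^2}$ are $0$, $1$ and, for even $r$, $-1$. They are simple. The case $l=h$ therefore puts each $b_l$ within $O(\nu)$ of one of them. The case $l\ne h$ shows that at most one coordinate is near a nonzero root. If none were, (ii) with $\alpha=0$ would give $S(v^r)=O(\nu)$, contradicting purity.

Thus $v$ has a unique index $k$. Applying (ii) to $\pm v$ gives $|S(v^{r-1},v')|=|(Av')_k|+O(\nu)$. Two pure vectors are therefore linked exactly when their indices agree. ∎

We next record a deterministic bound. By inclusion–exclusion, $[u;v_1,\dots,v_p]$ is a linear combination, over partitions of $\{1,\dots,p\}$, of products of the factors $\sum_iu_i^{|U|}\prod_{a\in U}v_{a,i}$, one for each block $U$. The partition into singletons has coefficient one.

Suppose $\|u\|_\infty\le\eta$ and $\|v_a\|\lesssim1$. A factor with $|U|\ge2$ is then $O(\eta^{|U|})$, and its gradient in $u$ has norm $O(\eta^{|U|-1})$. With $b=\eta+\max_a|\langle u,v_a\rangle|$, we obtain
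$$\Big|[u;v_1,\dots,v_p]-\prod_a\langle u,v_a\rangle\Big|\lesssim\eta^2b^{p-2},\qquad \big\|\nabla_u[u;v_1,\dots,v_p]\big\|\lesssim b^{p-1}. \tag{12}$$

The next proof separates large and small inner products, as in analyses of random overcomplete tensors (Anandkumar et al., 2015). Cancellation among the small ones allows $K$ to approach $n^{r-1}$.

**Lemma 13 (Slices of the latent tensor).** *Let $A$, $T$ and $\eta=\log n/\sqrt N$ be as in the proof of Proposition 8. With high probability:*

*(a) $\|A\|_{\max}\le\eta$ and $\|AA^T-C_w\|_{\max}\le\eta$;*

*(b) for all $\|v\|\le2L_1$, the set $H(v)=\{l:|(Av)_l|>\eta\}$ satisfies $\sum_{l\in H(v)}(Av)_l^2\lesssim\|v\|^2$, and hence $|H(v)|\lesssim\eta^{-2}$;*

*(c) $T$ satisfies condition (ii) of Lemma 12 on $\{\|v\|\le L_1\}$ with $\delta=n^{-\varepsilon/3}$.*

*Proof.* Part (a) follows from Gaussian tails and Bernstein's inequality.

For (b), there are $e^{O(N)}$ sets of at most $N/\log n$ rows of $A$. The Gaussian operator norm bound and a union bound show that all the corresponding submatrices have norm $O(1)$. If $H(v)$ had at least $\lfloor N/\log n\rfloor$ elements, we would get $\eta^2N/\log n\lesssim1$, which is false. So the norm bound applies to $H(v)$ itself.

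For (c), fix $v_1,\dots,v_r$ in the ball and write $F(u)=[u;v_1,\dots,v_r]$. Let $\tilde F$ be $F$ composed with the Euclidean projection onto the convex set
$$Q=\{u:\|u\|_\infty\le\eta,\ \max_a|\langle u,v_a\rangle|\le\eta\}.$$
By (12), $|\tilde F|\lesssim\eta^r$ and $\tilde F$ is $O(\eta^{r-1})$-Lipschitz. We have $\mathbb EF(A_l)=0$ and $\mathbb EF(A_l)^2\lesssim1$, and $\mathbb P(A_l\notin Q)$ is smaller than every power of $1/n$. Hence $|\sum_l\mathbb E\tilde F(A_l)|\le1/n$.

Write $A=C_w^{1/2}G/\sqrt N$ with $G$ standard Gaussian. As a function of $G$, the sum $\sum_l\tilde F(A_l)$ is $O(\eta^{r-1}\sqrt{K/N})$-Lipschitz. An $n^{-2r}$-net of the ball has $e^{O(N\log n)}$ $r$-tuples. By Gaussian concentration, with high probability all these tuples satisfy
$$\Big|\sum_l\tilde F(A_l)\Big|\lesssim\frac1n+\eta^{r-1}\sqrt{K\log n}\lesssim n^{-\varepsilon/3}.$$

For such a tuple, let $H=\operatorname{supp}\alpha\cup\bigcup_aH(v_a)$ and $b_l=\eta+\max_a|(Av_a)_l|$. By (a) and (b), $|H|\lesssim\eta^{-2}$ and $\sum_{l\in H}b_l^2\lesssim1$. Outside $H$ we have $F(A_l)=\tilde F(A_l)$. Therefore (12) gives
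$$\Big|T(v_1,\dots,v_r)-\sum_{l\in H}\prod_a(Av_a)_l\Big|\lesssim n^{-\varepsilon/3}+|H|\eta^r+\eta^2\sum_{l\in H}b_l\lesssim n^{-\varepsilon/3}.$$
Replacing $Av_1$ by $\alpha$ in the sum over $H$ costs at most $\|Av_1-\alpha\|_\infty\sum_{l\in H}b_l^{r-1}\lesssim\|Av_1-\alpha\|_\infty$. This proves (c) on the net. Both sides of condition (ii) are $O(K)$-Lipschitz in the $v_a$, so it extends to the ball. ∎

## Appendix B. The Lower Bound

Give the labels the independent uniform prior. Since $m/\log n\to\infty$, the partition satisfies Assumption 2 with high probability. Let $z_l\in\mathbb R^n$ be the $l$th column of $Z$, and let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2I_n)$ density. Given $Z$, the columns of $X$ are independent with density
$$f_Z=\frac1K\sum_l\phi_\sigma(\cdot-z_l).$$
Let $\Omega$ and $F$ be the $K\times K$ matrices that vanish outside the leading blocks
$$\Omega:\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},\qquad F:\begin{pmatrix}0&2&0\\2&0&1\\0&1&0\end{pmatrix}.$$
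Take $C_0=I+a_0F$ for a small constant $a_0>0$. Its partial correlations are $a_0F_{tk}+O(a_0^2)$. In a neighborhood of $C_0$ within the leading block, the row-sum bounds hold and $R_{\max}=R_{12}$. The derivative of $R_{12}$ at $C_0$ in the direction $\Omega C_0-C_0\Omega$ is
$$\chi=a_0(\Omega F-F\Omega)_{12}+O(a_0^2)=a_0+O(a_0^2)>0.$$

### B.1 Main Proofs

Fix $b\in\mathbb R$ and a symmetric matrix $\Delta$ supported on the leading block. For $t$ near zero, let $P_t$ be the marginal law of $X$ under
$$C(t)=e^{bt\Omega}(C_0+t\Delta)e^{-bt\Omega}.$$

**Proposition 14.** *Put $i(t)=\frac12\operatorname{tr}\big[((C_0+t\Delta)^{-1}\Delta)^2\big]$. The Fisher information of $P_t$ satisfies*
$$\mathcal I(t)\le\Big(\sqrt{n\,i(t)}+c_2|b|\,n^{(1-\varepsilon)/2}\Big)^2+c_2b^2\,\frac n\kappa,$$
*where $c_2$ depends only on $M,r,\varepsilon$.*

#### Proof of Theorem 5

By Minkowski's inequality, the Hellinger distance satisfies
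$$\|\sqrt{P_t}-\sqrt{P_0}\|_{L^2}\le\frac12\int_0^t\sqrt{\mathcal I(u)}\,du. \tag{13}$$

(a) Let $V_0=(1-R_{12}(C_0)^2)^2$, and take $\Delta=\mathbb E_{C_0}[\psi_{12}(Z_1)Z_1Z_1^T]$. The Gaussian score in this direction is $\psi_{12}$. Hence $i(0)=V_0$, and the derivative of $R_{12}(C(t))$ at zero is $V_0+b\chi$.

The assumed limit holds uniformly over admissible partitions, so it also holds under the prior. Thus $\sqrt n(T-R_{12}(C_0))$ converges to $\mathcal N(h(V_0+b\chi),V)$ under $P_{h/\sqrt n}$. Hellinger distance does not increase on passing to a statistic, and it is lower semicontinuous under weak convergence. By (13) and Proposition 14,
$$2-2\exp\Big(-\frac{h^2(V_0+b\chi)^2}{8V}\Big)\le\frac{h^2}4\Big(V_0+\frac{c_2b^2}{\kappa_0}\Big).$$
Let $h\to0$ and choose $b=\chi\kappa_0/c_2$. This gives $V\ge V_0+\chi^2\kappa_0/c_2$.

(b) Take $\Delta=0$ and $b=1$, so that $\mathcal I\lesssim n/(\kappa\wedge n^\varepsilon)$. For $t=c_3\sqrt{(\kappa\wedge n^\varepsilon)/n}$ with $c_3$ small, (13) bounds the total variation distance between $P_0$ and $P_t$ by $1/4$. The two values of $R_{\max}$ differ by at least $\chi t/2$. Under one of the two laws, any estimator therefore errs by at least $\chi t/4$ with probability at least $3/8$. Restricting to admissible partitions changes this probability by $o(1)$. ∎

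#### Proof of Proposition 14

We bound the information in a marginal law by choosing a vector field, in the spirit of Ball, Barthe and Naor (2003). Let $\pi_t$ be the density of $Z$, let $\dot\ell=\partial_t\log\pi_t$, and put $L=\prod_jf_Z(X_{\cdot j})$.

For a polynomial vector field $\xi=(\xi_1,\dots,\xi_K)$ on $\mathbb R^{n\times K}$, write $\partial_\xi$ for differentiation along $\xi$, and set $\mathsf d(\xi)=-\operatorname{div}(\pi_t\xi)/\pi_t$. For fixed $X$, both $L$ and its gradient in $Z$ are bounded. Integration by parts gives $\int\mathsf d(\xi)L\,\pi_t=\int(\partial_\xi L)\,\pi_t$. The score of $P_t$ is therefore
$$\mathbb E[\dot\ell\mid X]=\mathbb E\big[\dot\ell-\mathsf d(\xi)+\partial_\xi\log L\mid X\big].$$
Given $Z$, the last term is a sum of $d$ independent centered variables. By Jensen's inequality,
$$\mathcal I(t)\le\mathbb E\big(\dot\ell-\mathsf d(\xi)\big)^2+d\;\mathbb E\int\frac{(\partial_\xi f_Z)^2}{f_Z}. \tag{14}$$

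Define the rotation field by $\xi^0_k=\sum_l\Omega_{kl}z_l$. Then $\mathsf d(\xi^0)=\sum_iZ_i^TC^{-1}\Omega Z_i$, which is the Gaussian score in the direction $\Omega C-C\Omega$. Hence $\dot\ell-b\,\mathsf d(\xi^0)$ is the score in the direction $e^{bt\Omega}\Delta e^{-bt\Omega}$, and its second moment is $n\,i(t)$.

Use $b\xi$ in (14), with $\xi$ from Lemma 16 below. The first term of (14) then has the required bound. By Lemmas 15 and 16 and $\sigma^2\ge n$, the second term is at most a constant times
$$\frac{b^2d}{K^2}\Big(\sigma^{-2r}+\sum_{p\ge r}p\Big(\frac{9n}{20\sigma^2}\Big)^p\Big)\lesssim\frac{b^2d}{K^2}\Big(\frac n{\sigma^2}\Big)^r=\frac{b^2n}\kappa.\qquad∎$$

### B.2 Key Lemmas

Let $H_\alpha$, $\alpha\in\mathbb N^n$, be the orthonormal Hermite polynomials for $\mathcal N(0,I_n)$. Define
$$a_\alpha(\xi)=\sum_l\langle\nabla H_\alpha(z_l),\xi_l\rangle,\qquad \mathcal E_p(\xi)=\sum_{|\alpha|=p}\mathbb E\,a_\alpha(\xi)^2.$$
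Thus $a_\alpha(\xi)$ is the rate at which $\xi$ changes the Hermite moment $\sum_lH_\alpha(z_l)$.

**Lemma 15.** *For a polynomial field $\xi$ of bounded degree,*
$$\mathbb E\int\frac{(\partial_\xi f_Z)^2}{f_Z}\lesssim\frac1{K^2}\sum_{p\ge1}\Big(\frac9{\sigma^2}\Big)^p\mathcal E_p(\xi).$$

*Proof.* Let $\phi$ be the $\mathcal N(0,(1+\sigma^2)I_n)$ density and $\rho=(1+\sigma^2)^{-1/2}$. Mehler's formula gives
$$\frac{\partial_\xi f_Z(x)}{\phi(x)}=\frac1K\sum_\alpha\rho^{|\alpha|}a_\alpha(\xi)H_\alpha(\rho x).$$
Put $\Psi=\|\phi/f_Z\|_{L^2(\phi)}$. Hypercontractivity states that $\|\sum c_\alpha H_\alpha\|_{L^4}^2\le\sum3^{|\alpha|}c_\alpha^2$. With the Cauchy–Schwarz inequality, this yields
$$\int\frac{(\partial_\xi f_Z)^2}{f_Z}\le\Psi\,\Big\|\frac{\partial_\xi f_Z}{\phi}\Big\|_{L^4(\phi)}^2\le\frac\Psi{K^2}\sum_\alpha(3\rho^2)^{|\alpha|}a_\alpha(\xi)^2.$$

By convexity, $\phi/f_Z\le K^{-1}\sum_l\phi/\phi_\sigma(\cdot-z_l)$. A Gaussian integral gives
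$$\int\frac{\phi^3}{\phi_\sigma(\cdot-z)^2}=\exp\big(O((n+\|z\|^2)/\sigma^2)\big).$$
Since $\sigma^2\ge n$, it follows that $\mathbb E\Psi^2\lesssim1$. Finally, $a_\alpha(\xi)$ is a polynomial in $Z$ of degree at most $|\alpha|+O(1)$. Hence
$$\mathbb E[\Psi a_\alpha(\xi)^2]\lesssim\|a_\alpha(\xi)\|_{L^4}^2\lesssim3^{|\alpha|}\,\mathbb Ea_\alpha(\xi)^2.\qquad∎$$

**Lemma 16 (Concealing the rotation).** *There is a polynomial field $\xi$ of bounded degree such that*
$$\mathbb E\,\mathsf d(\xi-\xi^0)^2\lesssim n^{1-\varepsilon},\qquad \sum_{p<r}\mathcal E_p(\xi)\lesssim\sigma^{-2r},\qquad \mathcal E_p(\xi)\lesssim p\,(n/20)^p\ \text{ for all }p\ge r.$$

*Proof.* We first bound the gradients of the Hermite polynomials. From $\partial_iH_\alpha=\sqrt{\alpha_i}H_{\alpha-e_i}$ and Cauchy–Schwarz,
$$\sum_{|\alpha|=p}\langle\nabla H_\alpha(z),y\rangle^2\le p\,\|y\|^2\sum_{|\beta|=p-1}H_\beta(z)^2.$$
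Mehler's formula gives $\sum_\beta w^{|\beta|}H_\beta(z)^2=(1-w^2)^{-n/2}e^{w\|z\|^2/(1+w)}$. Take $w=20/n$ and put $b_p=p(n/20)^{p-1}$. For large $n$ and all $p\geq 1$,
$$\sum_{|\alpha|=p}\langle\nabla H_\alpha(z),y\rangle^2\le2b_p\,e^{20\|z\|^2/n}\|y\|^2. \tag{15}$$
In particular, $\mathcal E_p(\xi^0)\lesssim nb_p$.

*The case $r=3$.* The matrix $\Omega$ is antisymmetric and has zero column sums. So $\xi^0$ preserves both $\sum_lz_l$ and $\sum_lz_lz_l^T$. Hence $\mathcal E_1(\xi^0)=\mathcal E_2(\xi^0)=0$, and we take $\xi=\xi^0$.

*The case $r\ge4$.* Let $j_0=\lceil2r/\varepsilon^2\rceil$. Choose disjoint sets $\mathcal K_1,\dots,\mathcal K_{j_0}\subset\{4,\dots,K\}$ of a common size $K'\asymp K$. Their columns are independent standard Gaussian vectors, independent of $z_1,z_2,z_3$. Each set will cancel most of the low-order change left by its predecessors.

Given $\xi^0,\dots,\xi^{j-1}$, define
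$$c_\alpha^{j-1}=a_\alpha(\xi^0+\dots+\xi^{j-1}),\qquad q_{j-1}=\sum_{1\le|\alpha|<r}(c_\alpha^{j-1})^2,\qquad h_j=\sum_{1\le|\alpha|<r}\frac{c_\alpha^{j-1}}{|\alpha|}H_\alpha.$$
Set $\xi_l^j=-\nabla h_j(z_l)/K'$ for $l\in\mathcal K_j$, and $\xi_l^j=0$ otherwise. The field $\xi=\xi^0+\dots+\xi^{j_0}$ is polynomial of bounded degree.

The coefficients of $h_j$ depend only on $z_1,z_2,z_3$ and the columns in earlier sets. Condition on those columns. Since $\mathbb E\langle\nabla H_\alpha,\nabla H_\beta\rangle=|\alpha|\mathbf 1\{\alpha=\beta\}$, the conditional mean of $a_\alpha(\xi^j)$ is $-c_\alpha^{j-1}$ for $1\le|\alpha|<r$, and it is zero for $|\alpha|\ge r$. Hypercontractivity gives $\mathbb E\|\nabla h_j(z_l)\|^4\lesssim q_{j-1}^2$ conditionally. By independence and (15), the conditional variances satisfy
$$\sum_{|\alpha|=p}\operatorname{Var}a_\alpha(\xi^j)\lesssim\frac{b_p\,q_{j-1}}K. \tag{16}$$

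Sum (16) over $p<r$ and use $K\ge n^{r-2+\varepsilon}$. This gives $\mathbb Eq_j\lesssim n^{-\varepsilon}\mathbb Eq_{j-1}$. Since $\mathbb Eq_0\lesssim n^{r-1}$ and $\sigma^2\le n^{1/\varepsilon}$,
$$\sum_{p<r}\mathcal E_p(\xi)=\mathbb Eq_{j_0}\lesssim n^{r-1-\varepsilon j_0}\le\sigma^{-2r}.$$
For $p\ge r$ and $j\ge1$, (16) gives $\mathcal E_p(\xi^j)\lesssim b_pn^{r-1}/K\le nb_p$. Hence $\mathcal E_p(\xi)\lesssim nb_p$.

Finally, $\langle z,\nabla H_\alpha\rangle-\operatorname{div}\nabla H_\alpha=|\alpha|H_\alpha$. Since $h_j$ does not depend on the columns that $\xi^j$ moves,
$$\mathsf d(\xi^j)=-\frac1{K'}\sum_{l\in\mathcal K_j}\sum_{1\le|\alpha|<r}c_\alpha^{j-1}H_\alpha(z_l).$$
Its second moment is $\mathbb Eq_{j-1}/K'\lesssim n^{r-1}/K\le n^{1-\varepsilon}$. ∎

## Appendix C. Remaining Proofs

#### Proof of Proposition 1

Given $(X,Z)$, the labels are independent. Let $q_j$ be the largest posterior probability of a value of $g(j)$. Hoeffding's bound for the maximum over $K!$ permutations shows that the expected accuracy is at most $\mathbb Eq_1+\sqrt{K\log K/(2d)}$.

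With high probability, $\max_l\|z_l\|^2/\sigma^2\le b^2:=2Mn/\sigma^2$. On this event, for every $p\ge1$,
$$K\,\mathbb E[q_1\mid Z]=\int\max_l\phi_\sigma(\cdot-z_l)\le\Big(\sum_l\int\Big(\frac{\phi_\sigma(\cdot-z_l)}{\phi_\sigma}\Big)^p\phi_\sigma\Big)^{1/p}\le K^{1/p}e^{(p-1)b^2/2}.$$
Take $p=1+\sqrt{2\log K}/b$. ∎

#### Proof of Theorem 7

By Proposition 10, it suffices to construct scores satisfying (7) in polynomial time.

On $I_1$, let $Q\in\mathbb R^{N\times K}$ contain the leading eigenvectors of $m^{-1}\sum_{j\in J_1}x_jx_j^T$. Given $U=(u_1,\dots,u_K)$, the mean of this matrix is $U\operatorname{diag}(w)U^T$ plus a multiple of the identity. The $x_j$ are independent with sub-Gaussian norm $O(\tau)$, so with high probability the deviation has operator norm $O(\tau^2\sqrt{dN}/m)=O(\sqrt\omega)$. The singular values of $U$ are $\asymp1$ because $K=o(N)$. By the Davis–Kahan theorem, so are those of $U^TQ$.

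Define $Y$ by the weights $W_{jk}=(Q^Tx_j)_k/m$, $j\in J_2$. Then $B$ equals $\operatorname{diag}(w^{(2)})U^TQ$ plus a Gaussian matrix whose entries have variance $O(\tau^2/m)=O(1/n)$. Also $\sigma^2\|W\|_{\rm op}^2\lesssim\sigma^2d\tau^2/m^2\le\omega$ with high probability. Hence $P=CB$ has singular values $\asymp1$, and $\operatorname{Var}(\theta^TY)\lesssim\|\theta\|^2$.

Compute $S_2$ and $S_3$ on $I_2$, and let $P_l$ denote the rows of $P$. The argument for (11) shows that, for $p=2,3$, the tensor $S_p$ is within $\tilde O(K^{3/2}n^{-1/2})=\tilde O(n^{-2/7})$ of $\sum_lw_lP_l^{\otimes p}$ in Frobenius norm. Put
$$H=S_2^{-1/2},\qquad H_0=\Big(\sum_lw_lP_lP_l^T\Big)^{-1/2},\qquad o_l=w_l^{1/2}H_0P_l.$$
The $o_l$ are orthonormal, and $S_3(H\cdot,H\cdot,H\cdot)$ is within $\tilde O(n^{-2/7})$ of $\sum_lw_l^{-1/2}o_l^{\otimes3}$ in operator norm.

We now use Theorem 5.1 of Anandkumar et al. (2014). Suppose a symmetric tensor is within $\delta\le c\min_l\lambda_l/K$ of $\sum_l\lambda_lo_l^{\otimes3}$ in operator norm, where $\lambda_l>0$, the $o_l$ are orthonormal, and $c$ is an absolute constant. Then their robust power method returns, in polynomial time and with probability at least $1-1/n$, vectors satisfying $\|\hat o_l-o_l\|\le8\delta/\lambda_l$ up to relabeling.

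The hypothesis holds because $K\le n^{1/7}$. The scores $V_k=(H\hat o_k)^TY$ have bounded variance and satisfy
$$\operatorname{Cov}(Z_l,V_k)=P_l^TH\hat o_k=w_l^{-1/2}\mathbf 1\{l=k\}+\tilde O(n^{-2/7}).$$
Since $2/7>0.27$, this gives (7). ∎
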